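# The Price of Returning a Deterministic Policy in Online PAC Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instance-dependent lower bound of Al-Marjani, Tirinzoni and Kaufmann for PAC reinforcement learning in episodic tabular Markov Decision Processes (MDPs) is stated for algorithms that return a deterministic policy. We determine how much this restriction matters at high confidence. Their bound survives, up to a factor 4, when stochastic policies may be returned, but the optimal sample complexity can change polynomially. We construct an MDP with $S$ states and horizon 4 on which an algorithm with stochastic output attains their bound up to a universal constant, while every algorithm with deterministic output needs $\Omega(S)$ times more episodes, even if it is allowed twice the error. We then prove that the dependence on $S$ is the largest possible. On every MDP of horizon $H$, at twice the error, a deterministic output costs at most a factor $O(SH^4)$, whatever the number of actions and the scale of the rewards.

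## 1 Introduction

In online PAC reinforcement learning (Fiechter, 1994), a learner plays episodes in an unknown MDP until it can recommend a policy that is $\varepsilon$-optimal with probability $1-\delta$. Some works require the recommended policy to be deterministic, and others allow it to be stochastic. The choice looks harmless. Every MDP has a deterministic optimal policy, and the minimax lower bound (Domingues et al., 2021) is matched by algorithms that return deterministic policies (Ménard et al., 2021).

Instance-dependent guarantees are finer than minimax ones (Wagenmaker et al., 2022; Tirinzoni et al., 2022). Al-Marjani et al. (2023b) proved a general lower bound of this kind, $\mathcal C_{\mathrm{LB}}(\mathcal M,\varepsilon)\log(1/\delta)$ as $\delta\to0$, and showed that PEDEL (Wagenmaker and Jamieson, 2022) comes close to it. They point out that their theorem covers deterministic outputs only. It therefore does not apply to PRINCIPLE (Al-Marjani et al., 2023a), the polynomial-time algorithm that they compare with PEDEL. This leads to the following question:

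> *On a given MDP, how many episodes can a PAC algorithm save by returning a stochastic policy?*

**Contributions.** For a fixed horizon, we show that the largest possible saving is a factor $\Theta(S)$.

- The bound $\mathcal C_{\mathrm{LB}}$ extends to stochastic outputs with a loss of a factor 4 (Proposition 2), so it cannot detect such a saving.
- On an explicit MDP, a stochastic output attains $\mathcal C_{\mathrm{LB}}$ and a deterministic output costs $\Omega(S)$ times more (Theorem 1). Any lower bound valid for both kinds of output is thus loose by a factor $\Omega(S)$ for the problem studied by Al-Marjani et al. (2023b).
- On every MDP, a certificate for a stochastic policy can be turned into a certificate for a deterministic one, at a slightly larger error and a cost of $O(SH^4)$ (Theorem 2). When the mean rewards are of the same order as the reward noise, the cost is $O(H^4)$.

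To our knowledge, neither a separation growing with $S$ nor a general converse was known.

## 2 Preliminaries

An MDP $\mathcal M$ has $S$ states, $A$ actions, horizon $H$ and initial state $s_1$. We write $z=(h,s,a)$ for a triplet, with $s=s_1$ when $h=1$. Playing $z$ yields a reward drawn from $\mathcal N(r_z,1)$ and a next state drawn from $p_z$. At stage $H$ the next state is a fixed terminal state of value 0. We write $\Pi^{\mathrm D}\subset\Pi^{\mathrm S}$ for the deterministic and the stochastic Markov policies.

### 2.1 Gaps, visitation probabilities and allocations

Let $V_h^\pi$ be the value function of $\pi$, and let $V_h,Q_h$ be the optimal value functions. The policy gap is $\Delta(\pi)=V_1(s_1)-V_1^\pi(s_1)$ and the value gap is $\Delta_z=V_h(s)-Q_h(s,a)$. Let $p_z^\pi$ and $p_h^\pi(s)$ be the probabilities that $\pi$ visits $z$ and $(h,s)$. Then

$$\Delta(\pi)=\sum_z p_z^\pi\,\Delta_z. \tag{1}$$

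Primes denote the same quantities in another MDP $\mathcal M'$. We set $W_h(s)=\max_\pi p_h^\pi(s)$.

The set $\Omega=\{p^\pi:\pi\in\Pi^{\mathrm S}\}$ is convex and compact. An *allocation of size $N$* is a vector $n=N\rho$ with $\rho\in\Omega$, and we write $n_h(s)=\sum_a n_{h,s,a}$. A sum of allocations is an allocation, and the sizes add.

### 2.2 Learning problem

Let $\mathfrak M$ be the class of these MDPs, with arbitrary real means, in which every state is reachable at every stage $h\ge2$. This is the class of Al-Marjani et al. (2023b) with the reachability assumption of Al-Marjani et al. (2023a). Some such assumption is needed when means are unbounded: no finite sample rules out that an unseen state has a tiny probability and a huge reward.

**Definition 1.** An algorithm is *$(\varepsilon,\delta)$-PAC with output in $\Pi$* if, on every $\mathcal M\in\mathfrak M$, with probability at least $1-\delta$ it stops after $\tau<\infty$ episodes and returns $\hat\pi\in\Pi$ with $\Delta(\hat\pi)\le\varepsilon$.

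Throughout, $\varepsilon>0$ and $C$ denotes a universal constant. We use the following elementary *fallback*. It plays uniformly random actions and, after $2^k$ episodes, builds a confidence region of risk $\delta/(4k^2)$ for $(r,p)$. It stops when some deterministic policy is $\varepsilon$-optimal on the whole region. The fallback is $(\varepsilon,\delta/2)$-PAC, and $\mathbb E_{\mathcal M}[\tau]=O(\log(1/\delta))$ for fixed $\mathcal M\in\mathfrak M$ and $\varepsilon$.

## 3 Lower Bounds

### 3.1 The best possible bound for each kind of output

For an MDP $\mathcal M'$ and an allocation $n$, let

$$\mathrm{KL}_z(\mathcal M')=\tfrac12(r_z-r'_z)^2+\mathrm{KL}(p_z,p'_z),\qquad D_n(\mathcal M')=\sum_z n_z\,\mathrm{KL}_z(\mathcal M'),$$

with $0\cdot\infty=0$. We say that $n$ *certifies $\pi$ at precision $\varepsilon$* if $\Delta'(\pi)\le\varepsilon$ whenever $D_n(\mathcal M')\le1$. Let $T_\Pi(\mathcal M,\varepsilon)$ be the infimum of the sizes of allocations that certify some $\pi\in\Pi$. We write $T_{\mathrm D}$ and $T_{\mathrm S}$ for the two policy classes, so $T_{\mathrm S}\le T_{\mathrm D}$.

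**Proposition 1.** *Let $\mathcal M\in\mathfrak M$ and $\Pi\in\{\Pi^{\mathrm D},\Pi^{\mathrm S}\}$.*

*(i) Every family of $(\varepsilon,\delta)$-PAC algorithms with output in $\Pi$ satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb E_{\mathcal M}[\tau]}{\log(1/\delta)}\ge T_\Pi(\mathcal M,\varepsilon')$$
*for all $\varepsilon'>\varepsilon$, and also for $\varepsilon'=\varepsilon$ if $\Pi=\Pi^{\mathrm D}$.*

*(ii) For every $N>T_\Pi(\mathcal M,\varepsilon)$, some such family satisfies $\limsup_{\delta\to0}\mathbb E_{\mathcal M}[\tau]/\log(1/\delta)\le N$.*

This is a version for MDPs of the characterizations known for bandit problems with several correct answers (Degenne and Koolen, 2019; Poiani et al., 2025). Appendix A gives a direct proof. The algorithm in (ii), like the one in Theorem 1 below, is tuned to $\mathcal M$ but correct on all of $\mathfrak M$. It therefore limits every possible lower bound.

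With $\|v\|_\rho^2=\sum_z v_z^2/\rho_z$ and $0/0=0$, the bound of Al-Marjani et al. (2023b) is

$$\mathcal C_{\mathrm{LB}}(\mathcal M,\varepsilon)=2\min_{\pi^\varepsilon\in\Pi^{\mathrm D}:\,\Delta(\pi^\varepsilon)\le\varepsilon}\ \min_{\rho\in\Omega}\ \max_{\pi\in\Pi^{\mathrm D}}\ \frac{\|p^\pi-p^{\pi^\varepsilon}\|_\rho^2}{(\Delta(\pi)-\Delta(\pi^\varepsilon)+\varepsilon)^2}.$$

**Proposition 2.** *$\mathcal C_{\mathrm{LB}}(\mathcal M,\varepsilon)\le\min\{T_{\mathrm D}(\mathcal M,\varepsilon),\,4T_{\mathrm S}(\mathcal M,\varepsilon)\}$.*

*Proof.* Suppose that $N\rho$ certifies $\mu$. Maximizing over the $\mathcal M'$ that differ from $\mathcal M$ only in their rewards gives, for every $\pi$,
$$\sqrt{2/N}\,\|p^\pi-p^\mu\|_\rho\le\Delta(\pi)-\Delta(\mu)+\varepsilon.$$
If $\mu$ is deterministic, this gives $\mathcal C_{\mathrm{LB}}\le N$. In general, apply it to $\pi$ and to an optimal $\pi^\star\in\Pi^{\mathrm D}$. The triangle inequality gives $\sqrt{2/N}\,\|p^\pi-p^{\pi^\star}\|_\rho\le2(\Delta(\pi)+\varepsilon)$, so $\mathcal C_{\mathrm{LB}}\le4N$. ∎

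### 3.2 A finite-$\delta$ separation

**Theorem 1.** *Let $A\ge2$, $d\ge1$, $S=A^d$ and $0<\varepsilon\le S^{-3}$. Put $\ell=d+2$ and $R=S\ell^2/\varepsilon$. For every horizon $\ell<H\le\ell+4R$ there is $\mathcal M\in\mathfrak M$, with mean rewards in $[0,\frac12+\frac R{H-\ell}]$, such that the following hold for all $\delta\in(0,1)$.*

*(a) Every $(2\varepsilon,\delta)$-PAC algorithm with deterministic output satisfies*
$$\mathbb P_{\mathcal M}\Big(\tau>\frac{S\ell^2}{32\varepsilon^2}\log\frac1\delta\Big)\ge1-S\delta^{1/4}.$$

*(b) Some $(\varepsilon,\delta)$-PAC algorithm with stochastic output satisfies*
$$\mathbb P_{\mathcal M}\Big(\tau\le\frac{C\ell^2}{\varepsilon^2}\log\frac{SH}\delta\Big)\ge1-\delta.$$

*(c) We have*
$$\frac1{\varepsilon^2}\le\mathcal C_{\mathrm{LB}}(\mathcal M,\varepsilon)\le4T_{\mathrm S}(\mathcal M,\varepsilon)\le\frac{C\ell^2}{\varepsilon^2},\qquad T_{\mathrm D}(\mathcal M,2\varepsilon)\ge\frac{S\ell^2}{32\varepsilon^2}.$$

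The separation is of order $S$ once $\delta\le(SH)^{-4}$. It occurs with $H=4$ and $A=S$, and also with two actions and $H=\log_2S+3$. For $H\ge\ell+2R$, all mean rewards lie in $[0,1]$.

**The MDP.** The states are $1,\dots,S$, the actions are $1,\dots,A$, and $s_1=1$. Call $(h,s)$ a *fork* if $2\le h<\ell$ and $s\le A^{h-2}$. The *root* is the fork $(2,1)$, and the *leaves* are the $S$ states of stage $\ell$. The transitions are as follows.

- At stage 1, every action leads to a uniformly random state.
- At a fork $(h,s)$, action $a$ leads to state $(s-1)A+a$.
- At any other state of a stage $2\le h<\ell$, every action leads to a uniformly random non-fork of stage $h+1$.
- At a leaf, action 1 leads to state 1, and the other actions lead to a uniformly random state.
- After stage $\ell$, no action changes the state.

With $b=R/(H-\ell)\ge1/4$, the mean rewards are
$$r_{h,s,a}=\tfrac12\,\mathbb 1\{a=1\text{ or }(h,s)\text{ is a fork}\}+b\,\mathbb 1\{h>\ell,\ s=1\}.$$

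Thus state 1 at stage $\ell+1$ is worth $R$ more than any other. Every policy reaches the root with probability $1/S$, and each leaf with probability between $1/(2S)$ and $2/S$. Every policy that plays action 1 outside the forks is optimal.

We prove (a) here. Parts (b) and (c) are proved in Appendix B.

*Proof of (a).* A deterministic policy leads from the root to a single leaf. Let $\eta=4S\varepsilon/R\le1/2$. Let $\mathcal M_i\in\mathfrak M$ be the same as $\mathcal M$, except that action 1 at leaf $i$ leads to state 2 with probability $\eta$. This lowers the optimal value of leaf $i$ by $\eta R$ and leaves that of the root unchanged. In $\mathcal M_i$, a deterministic policy with leaf $i$ therefore has gap at least $\eta R/S=4\varepsilon$.

Let $t=\lfloor\frac R{32\varepsilon}\log\frac1\delta\rfloor$, and continue playing arbitrarily if the algorithm stops before episode $t$. Let $E_i$ be the event that $\tau\le t$ and $\hat\pi$ has leaf $i$. Let $N_i$ count the visits to $(\ell,i,1)$ in $t$ episodes. A change of measure gives
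$$\delta\ge\mathbb P_{\mathcal M_i}(E_i)\ge\mathbb E_{\mathcal M}\big[\mathbb 1_{E_i}(1-\eta)^{N_i}\big].$$
Each episode visits leaf $i$ with conditional probability at most $2/S$. Hence
$$\mathbb E_{\mathcal M}\big[(1-\eta)^{-N_i}\big]\le\Big(1+\frac{2\eta}{S(1-\eta)}\Big)^t\le e^{16\varepsilon t/R}\le\delta^{-1/2}.$$
By Cauchy–Schwarz, $\mathbb P_{\mathcal M}(E_i)^2\le\delta\cdot\delta^{-1/2}$. Summing over $i$ gives $\mathbb P_{\mathcal M}(\tau\le t)\le S\delta^{1/4}$. ∎

**Remark 1.** The proof of (a) changes no reward distribution, and the proof of (b) uses only that rewards are 1-subgaussian. Both parts therefore hold for Bernoulli rewards when $H\ge\ell+2R$. They also hold in the common model where rewards are known, deterministic and in $[0,1]$: take $d=1$, $H=4$, and divide rewards and precision by $R+\frac12$. At the rescaled precision $\tilde\varepsilon$, a stochastic output needs $O(\log(S/\delta)/(S\tilde\varepsilon))$ episodes and a deterministic one needs $\Omega(\log(1/\delta)/\tilde\varepsilon)$.

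### 3.3 Interpreting the separation

After $t$ episodes, each leaf has been tried about $t/S$ times and has never failed. The data remain compatible with failure probabilities whose *sum* over the leaves is about $S\log(1/\delta)/t$. All of this mass may sit on the leaf that a deterministic policy chooses. A policy that chooses uniformly is exposed only to the average, which is $S$ times smaller.

Two features turn this into a separation. First, a bandit learner could spend half of its samples on the arm it intends to recommend. Here the transitions prevent the learner from concentrating on one leaf. Second, the uncertainty is one-sided: a leaf may be much worse than it looks, but not much better. An error in a Gaussian mean can always be reversed, and the reversed error creates a better policy that a mixture mostly misses. This is why $\mathcal C_{\mathrm{LB}}$, which perturbs only the rewards, sees at most a factor 4.

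## 4 A matching upper bound

### 4.1 Review of related results

**Instance-dependent PAC RL.** MOCA (Wagenmaker et al., 2022) and tabular PEDEL return deterministic policies, so Theorem 1(a) applies to the kind of output they produce. The closest later result is that of Narang et al. (2024). For a class of two policies, they show that unknown transitions can force $\Omega(\log(1/\delta)/\varepsilon)$ episodes while the analogue of $\mathcal C_{\mathrm{LB}}$ stays bounded. They also improve on PEDEL by estimating differences between policies. Their example does not compare the two kinds of output. Kone and Jamieson (2026) attain the optimal asymptotic rate for $\varepsilon=0$ and a unique optimal policy, where randomizing cannot help.

**Randomizing under model uncertainty.** For a *fixed* set of plausible models, it is well known that randomization can lower the worst-case regret, both in treatment choice (Manski, 2022) and in MDPs (Xu and Mannor, 2009). Our example uses this hedging effect. The difference is that a PAC learner chooses its own data, and can shape the set of plausible models around the deterministic policy it will return.

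### 4.2 Derandomizing a certificate

**Theorem 2.** *Let $\mathcal M\in\mathfrak M$ and $B=\max_zr_z-\min_zr_z$. For all $\varepsilon>0$ and $\gamma\in(0,1]$,*
$$T_{\mathrm D}\big(\mathcal M,(1+\gamma)\varepsilon\big)\ \le\ \frac{CH^4}{\gamma^3}\,\min\{S,\,1+B^2\}\,\max\{T_{\mathrm S}(\mathcal M,\varepsilon),1\}.$$

The proof is in Appendix C. A deterministic policy $\pi$ sampled from a certified policy $\mu$ is good on average in each plausible model. The difficulty is that one $\pi$ must be good in all of them.

We split each change of model into a part that can be reversed and a remainder. The reversible part increases the gap by only a factor $1+O(\gamma)$, with no union bound over models. The total variation of the remainder is proportional to the KL divergence, rather than to its square root. It can be controlled by extra visits to the triplets where $p^\pi$ and $p^\mu$ differ. We show that the certificate for $\mu$ bounds the cost of these visits at each state, and the factor $S$ comes from summing over states.

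Combining the two theorems gives the answer to our question.

**Corollary 1.** *Consider the supremum of $T_{\mathrm D}(\mathcal M,2\varepsilon)/\max\{T_{\mathrm S}(\mathcal M,\varepsilon),1\}$ over $\varepsilon>0$ and $\mathcal M\in\mathfrak M$ with $S$ states. It is $\Theta(S)$ for $H=4$ and $A=S$. It lies between $\Omega(S)$ and $O(S\log^4S)$ for $S=A^d$ and $H=d+3$, for any $A\ge2$.*

**Remark 2.** Suppose the means lie in $[0,1]$. Theorem 2 then bounds this ratio by $O(H^4)$. Theorem 1 with $d=1$, $\varepsilon=S^{-3}$ and $H=3+18S^4$ shows that it can be $\Omega(H^{1/4})$. In this regime, the worst-case price of a deterministic output is polynomial in the horizon.

## 5 Conclusion and perspective

On the MDP of Theorem 1 with horizon 4, the lower bound of Al-Marjani et al. (2023b) can be raised by a factor $\Omega(S)$, but only by an argument that uses the determinism of the output. Theorem 2 shows that, at a fixed horizon and up to a constant change in precision, determinism is never worth more than this.

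We have not determined the optimal powers of $H$ and $B$ in Theorem 2. Our proof also needs some slack in the precision, which leaves the following question:

> *Is $T_{\mathrm D}(\mathcal M,\varepsilon)\le S\,\mathrm{poly}(H)\max\{T_{\mathrm S}(\mathcal M,\varepsilon),1\}$, with the same $\varepsilon$ on both sides?*

# Appendix

## A Proof of Proposition 1

### A.1 The lower bound

We first reduce to finitely many outputs. This is needed only for $\Pi^{\mathrm S}$. Choose $\kappa>0$ with $(1+\kappa)^H\varepsilon\le\varepsilon'$. For a distribution $g$ on actions, the set $\{q:g\le(1+\kappa)q\}$ is a neighbourhood of $g$ in the simplex, so finitely many such sets cover the simplex. Replace the output's action distribution $q$ at each state by a corresponding $g$.

In every MDP, this multiplies each visitation probability, and hence by (1) the gap, by at most $(1+\kappa)^H$. We may thus assume that the algorithm is $(\varepsilon',\delta)$-PAC with output in a finite set $\Pi^0\subset\Pi$ that does not depend on $\delta$.

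Fix $0<N<T_\Pi(\mathcal M,\varepsilon')$. For each $\pi\in\Pi^0$ and $\rho\in\Omega$ there is $\mathcal M'$ with $\Delta'(\pi)>\varepsilon'$ and $D_{N\rho}(\mathcal M')<1$. Mixing a little of the uniform distribution into its transitions preserves both inequalities, puts $\mathcal M'$ in $\mathfrak M$, and makes every $\mathrm{KL}_z$ finite.

By compactness of $\Omega$, there are $\xi>0$ and a finite list $\mathcal L$ of such pairs $(\pi,\mathcal M')$ with the following property. For every $\pi\in\Pi^0$ and $\rho\in\Omega$, some $(\pi,\mathcal M')\in\mathcal L$ has $D_{N\rho}(\mathcal M')\le1-2\xi$.

Let $t=\lfloor N\log(1/\delta)\rfloor$, and continue playing until episode $t$ if necessary. If $\pi^k$ is the policy of episode $k$, put $\bar\rho=\frac1t\sum_{k\le t}p^{\pi^k}\in\Omega$. Let $\Lambda(\mathcal M')$ be the log-likelihood ratio of $\mathcal M$ to $\mathcal M'$ after $t$ episodes.

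Under $\mathcal M$, the difference $\Lambda(\mathcal M')-D_{t\bar\rho}(\mathcal M')$ is a sum of $t$ martingale increments of bounded variance. By Chebyshev's inequality, with probability $1-o(1)$ it is at most $\xi\log(1/\delta)$ for the whole list. Therefore
$$\begin{aligned}\mathbb P_{\mathcal M}(\tau\le t)&\le o(1)+\sum_{(\pi,\mathcal M')\in\mathcal L}\mathbb P_{\mathcal M}\Big(\tau\le t,\ \hat\pi=\pi,\ \Lambda(\mathcal M')\le(1-\xi)\log\tfrac1\delta\Big)\\&\le o(1)+|\mathcal L|\,\delta^{\xi-1}\,\delta.\end{aligned}$$
This tends to 0, which proves (i).

### A.2 The upper bound

We verify a candidate and otherwise use the fallback, in the spirit of Karnin (2016). Choose $N_1<N$ and an allocation $N_1\rho$ that certifies some $\pi\in\Pi$. By adding a small allocation of the uniform policy, we may assume $\rho_z>0$ for all $z$.

Play a policy inducing $\rho$ for $t=\lceil N\log(2/\delta)\rceil$ episodes. Accept and return $\pi$ if, for all $z$ and $x$, the number of transitions from $z$ to $x$ lies in $(1\pm\kappa)t\rho_zp_z(x)$ and the empirical mean reward satisfies $|\hat r_z-r_z|\le\kappa$. Otherwise run the fallback on fresh episodes. For fixed $\kappa\in(0,1)$, the acceptance probability under $\mathcal M$ tends to 1. This gives the bound on $\mathbb E_{\mathcal M}[\tau]$.

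For correctness, let $\Delta'(\pi)>\varepsilon$, so that $D_\rho(\mathcal M')>1/N_1$. If $D_\rho(\mathcal M')=\infty$, acceptance is impossible under $\mathcal M'$. Otherwise, put $u_z=r_z-r'_z$. On acceptance, the rewards at $z$ contribute to $\Lambda(\mathcal M')$, per visit,
$$\tfrac12u_z^2+u_z(\hat r_z-r_z)\ge\tfrac{1-\kappa}2u_z^2-\tfrac\kappa2.$$
Since $\sum_xp(x)|\log\frac{p(x)}{p'(x)}|\le\mathrm{KL}(p,p')+2$, the transitions from $z$ contribute at least $t\rho_z[(1-\kappa)\mathrm{KL}(p_z,p'_z)-2\kappa]$. Hence
$$\Lambda(\mathcal M')\ge t\big[(1-\kappa)^2/N_1-3\kappa H\big]\ge\log(2/\delta)$$
for a small $\kappa$ that depends only on $N,N_1,H$. So $\mathbb P_{\mathcal M'}(\text{accept})\le\delta/2$. ∎

## B Proof of Theorem 1(b) and (c)

Let $\mu$ play uniformly at the forks and play action 1 elsewhere. Put
$$\xi=\frac{S\varepsilon}{36\ell},\qquad\zeta=36\xi^2=\frac{S^3\varepsilon}{36R}.$$
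Then $\ell\xi\le1/144$, $R\zeta\le1/36$ and $\zeta\le S^{-2}$. For an MDP $\mathcal M'$, let $\eta_z$ be the mass that $p'_z$ puts outside the support of $p_z$.

### B.1 Models in which $\mu$ is near-optimal

**Lemma 1.** *We have $\Delta'(\mu)\le\varepsilon$ whenever*
$$\max_z|r'_z-r_z|\le2\xi,\qquad\sum_z\eta_z\le\zeta,\qquad\sum_s\eta_{\ell,s,1}\le\frac\zeta S,\qquad p'_{1,1,1}(1)\le\frac4S. \tag{2}$$

*Proof.* For $h>\ell$, the span (maximum minus minimum) of $V'_h$ is at most $(H-\ell)(b+4\xi)\le2R$. At these stages we thus have $|Q'_h(s,a)-r'_z-V'_{h+1}(s)|\le2R\eta_z$, with $V'_{H+1}=0$. Action 1 is optimal there, because $4\xi+2R\zeta<1/2$. Summing over stages gives, for $s\ne1$,
$$V'_{\ell+1}(1)-V'_{\ell+1}(s)\ge(H-\ell)(b-4\xi)-2R\zeta>0.$$
So $v=V'_{\ell+1}(1)$ is the largest value at stage $\ell+1$.

For $h\le\ell$, put $v_h=v+(\ell-h+1)/2$. Then
$$V'_h(s)\le v_h+2\ell\xi,\qquad V_h'^{\,\mu}(s)\ge v_h-2\ell\xi-2R\,\mathbb E'^{\,\mu}\big[\eta_{\ell,s_\ell,1}\mid s_h=s\big]. \tag{3}$$
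At a non-fork, an action $a\ne1$ has $Q'_h(s,a)\le v_h-\frac12+2\ell\xi<V_h'^{\,\mu}(s)$. So $\mu$ acts optimally outside the forks. Its gap is therefore the expectation of $V'-V'^{\,\mu}$ at the first fork that it visits, counted as 0 if there is none.

This fork is the root with probability at most $4/S$. From the root, $\mu$ reaches each leaf with probability at most $1/S+\zeta\le2/S$, so the expectation in (3) is at most $2\zeta/S^2$.

Any other first fork requires a transition outside the support of $p$, which has probability at most $\zeta\le S^{-2}$. The expectation in (3) is then at most $\zeta/S$. Altogether,
$$\Delta'(\mu)\le\frac4S\Big(4\ell\xi+\frac{4R\zeta}{S^2}\Big)+\frac1{S^2}\Big(4\ell\xi+\frac{2R\zeta}S\Big)\le\frac{18\ell\xi}S+\frac{18R\zeta}{S^3}=\varepsilon.\qquad∎$$

### B.2 The algorithm

Explore with uniformly random actions, except at the leaves. There, play action 1 with probability $1/2$ and share the rest equally among the other actions. The resulting distribution $\rho$ in $\mathcal M$ satisfies $\rho_z\ge1/(4S^2)$ for all $z$, and $\rho_{\ell,s,1}\ge1/(4S)$ for all $s$.

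Let $L=\log(6S^2H/\delta)$ and $m=\lceil2L/\xi^2\rceil$. Play $8S^2m=O(\ell^2L/\varepsilon^2)$ episodes. Return $\mu$ if the four tests below pass, and otherwise run the fallback on fresh episodes.

1. Every triplet was visited at least $m$ times, and every $(\ell,s,1)$ at least $Sm$ times.
2. For every $z$, the average of its first $m$ rewards is within $\xi$ of $r_z$.
3. Every observed transition has positive probability in $\mathcal M$.
4. At most $2m/S$ of the first $m$ visits to $(1,1,1)$ led to the root.

We may assume that the successive outcomes of each triplet are drawn independently in advance. Under $\mathcal M$, Chernoff bounds show that some test fails with probability at most
$$S^2H\big(e^{-m/4}+2e^{-m\xi^2/2}\big)+e^{-m/(3S)}\le\delta.$$

Now suppose that $\mathcal M'$ violates one of the four conditions in (2). The probability that all tests pass is then at most $e^{-m\xi^2/2}$, $e^{-m\zeta}$, $e^{-m\zeta}$ or $e^{-m/(2S)}$, respectively. Each is at most $e^{-L}\le\delta/2$. With Lemma 1, this shows that the algorithm is $(\varepsilon,\delta)$-PAC and proves (b).

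### B.3 The three complexities

Consider the allocation $n=16S^2\xi^{-2}\rho$. It has $n_z\ge4/\xi^2$ and $n_{\ell,s,1}\ge4S/\xi^2$. By the inequality $\mathrm{KL}(p_z,p'_z)\ge\eta_z$ and Pinsker's inequality, $D_n(\mathcal M')\le1$ implies (2). Hence $T_{\mathrm S}(\mathcal M,\varepsilon)=O(\ell^2/\varepsilon^2)$. The bound on $T_{\mathrm D}$ follows from (a) and Proposition 1(ii).

In view of Proposition 2, it remains to bound $\mathcal C_{\mathrm{LB}}$ from below. A deterministic $\varepsilon$-optimal policy $\pi^\varepsilon$ plays action 1 at every leaf, since otherwise its gap is at least $R/(4S)$. Changing its actions at forks therefore does not change its value.

The $S$ fork triplets of stage $\ell-1$ have total mass $1/S$ under any element of $\Omega$. So one of the $S-1$ that $\pi^\varepsilon$ does not visit has mass at most $1/(S(S-1))$. Redirecting $\pi^\varepsilon$ to this triplet gives $\mathcal C_{\mathrm{LB}}\ge2S^{-2}S(S-1)/\varepsilon^2\ge1/\varepsilon^2$. ∎

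## C Proof of Theorem 2

**Notation.** Write $\varepsilon_0$ for the precision in the statement. We fix $\gamma\le1/10$, put $\lambda=\gamma/H$, and certify a deterministic policy at precision $(1+7\gamma)\varepsilon_0$. Rescaling $\gamma$ then gives the theorem.

Let $n^0$ be an allocation of size $N_0=2\max\{T_{\mathrm S}(\mathcal M,\varepsilon_0),1\}$ that certifies a policy $\mu^0$. Put $n=Hn^0+HN_0p^{\mu^0}$, which has size $N=2HN_0$. Define
$$\mathcal B=\Big\{\mathcal M':\ \sum_{s,a}n_{h,s,a}\mathrm{KL}_{h,s,a}(\mathcal M')\le1\ \text{ for every }h\Big\}.$$
This set is convex, and it is closed under combining stages taken from different members.

Call $(\mu,\varepsilon)$ *admissible* if $\Delta'(\mu)\le\varepsilon$ on $\mathcal B$ and $p^\mu\le4n/N$. The pair $(\mu^0,\varepsilon_0)$ is admissible, and in fact $p^{\mu^0}\le2n/N$.

Let $\mathcal B_0$ be the compact set of members of $\mathcal B$ whose mean rewards are $r$. Put
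$$\sigma_h=\max_{\mathcal M'\in\mathcal B_0}\operatorname{span}(V'_{h+1}),\qquad\sigma_H=0.$$
For each $h<H$, fix a maximizer. We call its stages after $h$ the *extremal tail*, and write $y^+,y^-$ for its best and worst states at stage $h+1$.

To *divert* $z$ to a state $y$ with probability $\eta$ is to replace $p_z$ by $(1-\eta)p_z+\eta\mathbb 1_y$. This costs at most $\log\frac1{1-\eta}$ in KL divergence. So triplets of one stage whose total weight under $n$ is at most $x$ can all be diverted with probability $1/(1+x)$ without violating that stage's constraint.

### C.1 What a certificate implies at one state

**Lemma 2.** *Let $(\mu,\varepsilon)$ be admissible. Put $w_h(s)=\max\{p_h^\mu(s),\frac1{2N}\}$ and $\beta_h(s)=1-\sum_a\mu_h(a|s)^2$. For all $\mathcal M'\in\mathcal B$ and all $(h,s)$,*
$$\sum_a\mu_h(a|s)\Delta'_{h,s,a}\le\frac\varepsilon{w_h(s)}\le2N\varepsilon, \tag{4}$$
$$\sigma_h\beta_h(s)\le\frac{4\varepsilon(1+n_h(s))}{w_h(s)}. \tag{5}$$

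*Proof.* The gaps at stage $h$ do not depend on earlier stages. If we reset those stages to $\mathcal M$, then $\mu$ visits $(h,s)$ with probability $p_h^\mu(s)$. For $h\ge2$ we can also divert all of stage $h-1$ to $s$ with probability $1/(1+N)\ge1/(2N)$. Both models lie in $\mathcal B$, so (1) gives (4).

It follows that, for $a,a'$ drawn independently from $\mu_h(\cdot|s)$,
$$\mathbb E\,|Q'_h(s,a)-Q'_h(s,a')|\le2\varepsilon/w_h(s). \tag{6}$$

For (5), assume $h<H$, use the extremal tail, and take signs $\omega\in\{\pm1\}^A$. Divert each $(h,s,a)$ to $y^{\omega_a}$ with probability $\eta=1/(1+n_h(s))$. The values of $Q'_h(s,a)$ for $\omega$ and $-\omega$ differ by $\eta\sigma_h\omega_a$. Applying (6) to both models gives $\eta\sigma_h\mathbb E|\omega_a-\omega_{a'}|\le4\varepsilon/w_h(s)$. Averaged over uniform $\omega$, the expectation equals $\mathbb P(a\ne a')=\beta_h(s)$. ∎

Next we remove the rare actions of $\mu^0$ that can be very bad. To avoid a dependence on $A$ we use barycentric spanners (Awerbuch and Kleinberg, 2008): every compact subset of $\mathbb R^k$ contains at most $k$ points of which all its elements are linear combinations with coefficients in $[-1,1]$.

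**Lemma 3.** *Let $\varepsilon=\varepsilon_0/(1-\gamma)$. There is an admissible pair $(\mu,\varepsilon)$ such that, for all $(h,s)$, all $a,a'$ in the support of $\mu_h(\cdot|s)$ and all $\mathcal M'\in\mathcal B_0$,*
$$\big|r_{h,s,a}-r_{h,s,a'}+(p_{h,s,a}-p_{h,s,a'})V'_{h+1}\big|\le16SN\varepsilon/\lambda.$$

*Proof.* Fix $(h,s)$. For $x=(1,V'_{h+1})\in\mathbb R^{S+1}$, let $\phi_a(x)$ be $r_{h,s,a}+p_{h,s,a}V'_{h+1}$ minus its average over $a\sim\mu_h^0(\cdot|s)$. This is a linear form in $x$. Apply (6) to $\mu^0$, in $\mathcal M'$ with stage $h$ reset to $\mathcal M$. It gives $\mathbb E_a|\phi_a(x)|\le4N\varepsilon_0$.

Let $(x_i)$ be a barycentric spanner of the vectors $x$ that arise from $\mathcal B_0$, and put $g(a)=\sum_i|\phi_a(x_i)|$. Then $|\phi_a(x)|\le g(a)$ for all these $x$, and $\mathbb E_ag(a)\le8SN\varepsilon_0$.

Let $\mu_h(\cdot|s)$ be $\mu_h^0(\cdot|s)$ conditioned on $g(a)\le8SN\varepsilon_0/\lambda$. The displayed bound follows. By Markov's inequality, $\mu\le\mu^0/(1-\lambda)$. In every MDP, visitation probabilities therefore grow by at most $(1-\lambda)^{-H}\le1/(1-\gamma)\le2$. Admissibility follows from (1). ∎

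From now on, $(\mu,\varepsilon)$ is this pair.

### C.2 Visitation probabilities of a sampled policy

Draw $\pi\in\Pi^{\mathrm D}$ by sampling $\pi_h(s)\sim\mu_h(\cdot|s)$ independently for all $(h,s)$. In every MDP, the visitation probabilities of $\pi$ average to those of $\mu$.

**Lemma 4.** *For all $(h,s)$,*
$$\sigma_h\sum_a\mathbb E\,|p^\pi_{h,s,a}-p^\mu_{h,s,a}|\le564\,HN\varepsilon\,W_h(s).$$

*Proof.* We may assume $h<H$. Put $e_j(y)=\mathbb E|p_j^\pi(y)-p_j^\mu(y)|$ and $\bar e_j(y)=\sum_a\mathbb E|p^\pi_{j,y,a}-p^\mu_{j,y,a}|$. Since $\sum_a\mathbb E|\mathbb 1\{\pi_j(y)=a\}-\mu_j(a|y)|=2\beta_j(y)$, the triangle inequality gives
$$\bar e_j(y)\le e_j(y)+2p_j^\mu(y)\beta_j(y). \tag{7}$$

*Step 1: two local bounds.* We claim that, for all $(j,y)$ with $j<H$,
$$\sigma_je_j(y)\le4\varepsilon(1+n_j(y)),\qquad\sigma_jp_j^\mu(y)\beta_j(y)\le36\varepsilon\,n_j(y). \tag{8}$$
The second bound follows from (5), because $p_j^\mu(y)(1+n_j(y))/w_j(y)\le2Np_j^\mu(y)+n_j(y)\le9n_j(y)$.

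For the first, build $\mathcal M^\pm$ from $\mathcal M$ by using the extremal tail after stage $j$ and diverting all actions at $(j,y)$ to $y^\pm$ with probability $\eta=1/(1+n_j(y))$. Let $Z^\pm$ be the gap in $\mathcal M^\pm$ of the policy that follows $\pi$ through stage $j$ and then acts optimally. Then $Z^\pm\ge0$ and $\mathbb EZ^\pm\le\varepsilon$, so $\mathbb E|Z^\pm-\mathbb EZ^\pm|\le2\varepsilon$. Moreover, $Z^--Z^+$ equals $\eta\sigma_jp_j^\pi(y)$ plus a constant. Hence $\eta\sigma_je_j(y)\le4\varepsilon$.

*Step 2: poorly visited states pass the span backwards.* Call a stage $i$ *thin* if it has a state $x_i$ with $n_i(x_i)\le1/(16H)$. Stage 1 is not thin. Let $k$ be the last stage up to $h$ that is not thin. We claim that
$$\sigma_h\le4\sigma_j+2\varepsilon\qquad\text{for }k\le j\le h. \tag{9}$$

Let $k\le j<h$. Build new models $\mathcal M^\pm\in\mathcal B_0$ from $\mathcal M$, with the extremal tail after stage $h$. For $j<i\le h$, divert all actions at $(i,x_i)$ to $x_{i+1}$ with probability $\theta=(1+\frac1{16H})^{-1}$, where $x_{h+1}=y^\pm$.

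Put $f=V^+_{j+1}-V^-_{j+1}$. Backward induction gives $V^+\ge V^-$ everywhere, and
$$f(x_{j+1})\ge\theta^H\sigma_h\ge\tfrac34\sigma_h.$$

Now start from the distribution $p^\mu_{j+1}$, follow $\mu$ through stage $h$, and then act optimally. By (1), this loses at most $\varepsilon$ in $\mathcal M^+$. Its values in $\mathcal M^+$ and $\mathcal M^-$ differ by at most $\sigma_h$ times the probability of visiting some $(i,x_i)$ with $j<i\le h$. Until the first such visit the dynamics are those of $\mathcal M$, so this probability is at most $\sum_ip_i^\mu(x_i)\le1/4$. Thus
$$\sum_yp^\mu_{j+1}(y)f(y)\le\varepsilon+\tfrac14\sigma_h.$$
It follows that $\sigma_h/2-\varepsilon\le\operatorname{span}(f)\le2\sigma_j$, which is (9).

*Step 3: propagation.* Let $\chi_j(y)$ be the largest probability of reaching $(h,s)$ from $(j,y)$ in $\mathcal M$. Then $p_{j,y,a}\chi_{j+1}\le\chi_j(y)$ for all $a$, and so $\sum_ye_{j+1}(y)\chi_{j+1}(y)\le\sum_y\bar e_j(y)\chi_j(y)$. Iterating with (7) gives
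$$\bar e_h(s)\le\sum_ye_k(y)\chi_k(y)+2\sum_{j=k}^h\sum_yp_j^\mu(y)\beta_j(y)\chi_j(y).$$

Since $n$ is an allocation, $\sum_yn_j(y)\chi_j(y)\le NW_h(s)$. Since stage $k$ is not thin, $1+n_k(y)\le17Hn_k(y)$. So (8) yields
$$\Big(\min_{k\le j\le h}\sigma_j\Big)\bar e_h(s)\le(68+72)HN\varepsilon W_h(s).$$
We conclude with (9) and $\bar e_h(s)\le2W_h(s)$. ∎

### C.3 Removing the reversible part of a change of model

**Lemma 5.** *For every $\mathcal M'$ there is $\mathcal M''$ such that the parameter-wise average $J=(1-\lambda)\mathcal M'+\lambda\mathcal M''$ has mean rewards $r$ and, for all $z$,*
$$\mathrm{KL}_z(\mathcal M'')\le\frac9{\lambda^2}\mathrm{KL}_z(\mathcal M'),\qquad\mathrm{TV}(p_z^J,p_z)\le\frac{18}\lambda\mathrm{KL}_z(\mathcal M').$$

*Proof.* Take $r''=r-\frac{1-\lambda}\lambda(r'-r)$. For the transitions, fix $z$ and drop it from the notation. We use $\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2\le\mathrm{KL}(p,p')$.

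On the support of $p$, let $f$ be $\frac{1-\lambda}\lambda(p'/p-1)$ clipped to $[-\frac14,\frac14]$, and let $f=0$ elsewhere. Put $\bar f=\sum pf$ and $p''=p\,(1-f+\bar f)$, which is a probability vector. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we get $\mathrm{KL}(p,p'')\le\sum pf^2$. Treating $p'/p\le4$ and $p'/p>4$ separately shows that $|f|\le\frac3\lambda|\sqrt{p'/p}-1|$. This proves the first bound.

Put $v=(1-\lambda)(p'-p)-\lambda pf$. Then $p^J-p=v-(\sum v)p$, so $\mathrm{TV}(p^J,p)\le\|v\|_1$. At a coordinate where $v\ne0$, we have $|v|\le|p'-p|$ and $|p'-p|\ge\lambda p/4$. At such a coordinate,
$$(\sqrt p+\sqrt{p'})^2\le4p+2|p'-p|\le\tfrac{18}\lambda|p'-p|,$$
and hence $|p'-p|\le\frac{18}\lambda(\sqrt p-\sqrt{p'})^2$. Summing proves the second bound. ∎

For any $\pi\in\Pi^{\mathrm D}$, define
$$F_\pi(\mathcal M')=\varepsilon+V_1'^{\,\mu}(s_1)-V_1'^{\,\pi}(s_1).$$
By admissibility, $F_\pi(\mathcal M')\ge\Delta'(\pi)\ge0$ on $\mathcal B$. For a policy $\nu$ and an MDP $J$, put
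$$G_J(\nu)=\sum_h\max_s\sum_a\nu_h(a|s)\Delta^J_{h,s,a}.$$
By (4), $G_J(\mu)\le2HN\varepsilon$ for $J\in\mathcal B$.

**Lemma 6.** *Let $m\ge9n/\lambda^2$ be an allocation, and let $D_m(\mathcal M')\le1$. There is $J\in\mathcal B_0$ such that $t_z=\mathrm{TV}(p_z^J,p_z)$ satisfies $\sum_zm_zt_z\le18/\lambda$ and, for every $\pi\in\Pi^{\mathrm D}$,*
$$(1-\gamma)\Delta'(\pi)\le F_\pi(\mathcal M)+\sum_z\sigma_h|p_z^\pi-p_z^\mu|\,t_z+\sum_{\nu\in\{\pi,\mu\}}G_J(\nu)\sum_zp_z^\nu t_z. \tag{10}$$

*Proof.* Take $\mathcal M''$ and $J$ from Lemma 5, which gives the bound on $\sum m_zt_z$. Both $\mathcal M'$ and $\mathcal M''$ lie in $\mathcal B$, so $J\in\mathcal B_0$ by convexity.

The function $F_\pi$ is affine in the parameters of each stage. So $F_\pi(J)$ is the expectation of $F_\pi$ over the model that takes each stage independently from $\mathcal M'$ with probability $1-\lambda$, and from $\mathcal M''$ otherwise. All these models lie in $\mathcal B$, where $F_\pi\ge0$. Hence
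$$F_\pi(J)\ge(1-\lambda)^HF_\pi(\mathcal M')\ge(1-\gamma)\Delta'(\pi).$$

It remains to bound $F_\pi(J)=\varepsilon+\Delta^J(\pi)-\Delta^J(\mu)$. For any policy $\nu$, the state distributions at a given stage in $J$ and in $\mathcal M$ differ by at most $\sum_zp_z^\nu t_z$ in total variation. By (1),
$$\Big|\Delta^J(\nu)-\sum_zp_z^\nu\Delta_z^J\Big|\le G_J(\nu)\sum_zp_z^\nu t_z.$$
Telescoping along trajectories of $\mathcal M$ gives
$$\sum_zp_z^\nu\Delta_z^J=V_1^J(s_1)-V_1^\nu(s_1)-\sum_zp_z^\nu\,(p_z^J-p_z)V^J_{h+1}.$$
Subtract the case $\nu=\mu$ from the case $\nu=\pi$, and use $|(p_z^J-p_z)V^J_{h+1}|\le\sigma_ht_z$. This gives (10). ∎

### C.4 The bound in terms of $S$

For the random $\pi$ of Section C.2, define
$$X=\sum_z\frac{\sigma_h|p_z^\pi-p_z^\mu|}{W_h(s)},\qquad c_z=\frac{\sigma_h\,|\mathbb 1\{\pi_h(s)=a\}-\mu_h(a|s)|}{1+n_h(s)},\qquad Y=\sum_zc_z.$$
Lemma 4 gives $\mathbb EX\le\bar X:=564SH^2N\varepsilon$, and (5) gives $\mathbb EY\le\bar Y:=16SHN\varepsilon$. Also $\mathbb EF_\pi(\mathcal M)=\varepsilon$.

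So some realization of $\pi$ has $F_\pi(\mathcal M)/\varepsilon+\gamma X/\bar X+\gamma Y/\bar Y\le1+2\gamma$. Fix it. The three terms are nonnegative, and therefore
$$F_\pi(\mathcal M)\le(1+2\gamma)\varepsilon,\qquad X\le2\bar X/\gamma,\qquad Y\le Y^*:=2\bar Y/\gamma.$$

Any vector $v\ge0$ is dominated by an allocation of size $\sum_zv_z/W_h(s)$: for each $z$, use a policy that visits it with probability $W_h(s)$. This covering bound appears in Al-Marjani et al. (2023a). With $G=82SH^2N\varepsilon/\gamma$, there is thus an allocation $m$ such that
$$m_z\ge\frac{9n_z}{\lambda^2}+\frac{18NW_h(s)c_z}{\lambda Y^*}+\frac{18}{\lambda\gamma\varepsilon}\Big(\sigma_h|p_z^\pi-p_z^\mu|+G\,(p_z^\pi+p_z^\mu)\Big), \tag{11}$$
and whose size is at most
$$\frac{9N}{\lambda^2}+\frac{18N}\lambda+\frac{18(X+2G)}{\lambda\gamma\varepsilon}=O\Big(\frac{SH^3N}{\gamma^3}\Big).$$

Let $D_m(\mathcal M')\le1$, and take $J$ from Lemma 6. We check that $G_J(\pi)\le G$. Compare the action $\pi_h(s)$ with an action drawn from $\mu_h(\cdot|s)$. By (4) and Lemma 3,
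$$\begin{aligned}\Delta^J_{h,s,\pi_h(s)}&=\sum_a\mu_h(a|s)\Big(\Delta^J_{h,s,a}+Q_h^J(s,a)-Q_h^J(s,\pi_h(s))\Big)\\&\le2N\varepsilon+\frac{16SN\varepsilon}\lambda+(1+n_h(s))\sum_ac_{h,s,a}\,t_{h,s,a}.\end{aligned}$$
We have $t_z\le1$ and $n_h(s)\le NW_h(s)$. So the last term, summed over all $(h,s)$, is at most $Y+\sum_zNW_h(s)c_zt_z$. By the second term of (11), this is at most $2Y^*$. Hence
$$G_J(\pi)\le2HN\varepsilon+16SHN\varepsilon/\lambda+2Y^*\le G.$$

By the third term of (11), the last two terms of (10) add up to at most $\gamma\varepsilon$. Therefore
$$\Delta'(\pi)\le\frac{1+3\gamma}{(1-\gamma)^2}\,\varepsilon_0\le(1+7\gamma)\varepsilon_0.$$
So $m$ certifies $\pi$, and its size is $O(SH^4N_0/\gamma^3)$.

### C.5 The bound in terms of $B$

Now let $\pi\in\Pi^{\mathrm D}$ be optimal in $\mathcal M$ at every $(h,s)$, so that $F_\pi(\mathcal M)\le\varepsilon$. Put $G=4H^2N\varepsilon$ and
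$$m=\Big(\frac9{\lambda^2}+\frac{9B^2H^2}{\lambda\gamma^2}\Big)n+\frac{18G}{\lambda\gamma\varepsilon}(p^\pi+p^\mu).$$
This allocation has size $O((1+B^2)H^4N_0/\gamma^3)$. Let $D_m(\mathcal M')\le1$, and take $J$ from Lemma 6.

Write $\mathcal M+u$ for $\mathcal M$ with its mean rewards shifted by $u$. If $|u_z|\le\sigma_ht_z/\gamma$ for all $z$, then $\mathcal M+u\in\mathcal B$. Indeed, $\sigma_h\le BH$ and $t_z\le1$, so
$$\frac12\sum_zn_zu_z^2\le\frac{B^2H^2}{2\gamma^2}\sum_zn_zt_z\le\frac\lambda{18}\sum_zm_zt_z\le1.$$

First take $u_z=\operatorname{sign}(p_z^\pi-p_z^\mu)\,\sigma_ht_z/\gamma$. The inequality $F_\pi(\mathcal M+u)\ge0$ shows that the second term of (10) is at most $\gamma\varepsilon$.

Next take $u_z=(p_z^J-p_z)V^J_{h+1}$. By backward induction, $\mathcal M+u$ has the same optimal action values as $J$. By (4), in both $\mathcal M+u$ and $\mathcal M-u$, the policy $\mu$ loses at most $2HN\varepsilon$ from any $(h,s)$.

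Fix $(h,s)$, and let $\psi(u)$ be the value of $\mu$ minus that of $\pi$ from $(h,s)$ in $\mathcal M+u$. The function $\psi$ is affine, with $\psi(0)\le0$ and $\psi(-u)\ge-2HN\varepsilon$. Hence $\psi(u)\le2HN\varepsilon$. So $\pi$ loses at most $4HN\varepsilon$ from $(h,s)$ in $\mathcal M+u$. This bounds $\Delta^J_{h,s,\pi_h(s)}$, and gives $G_J(\pi)\le G$.

The third term of (10) is then at most $\gamma\varepsilon$, and again $\Delta'(\pi)\le(1+7\gamma)\varepsilon_0$. Taking the smaller of the two allocations proves Theorem 2. ∎
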